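# The Finsler structure of probability matching priors on non-regular statistical models with a moving boundary

Claude

*Autonomous unpublished manuscript*

**Abstract.** A probability matching prior removes the leading term of the frequentist coverage error of posterior quantiles. When the support of the model depends on the parameter, this term has been known for a scalar parameter that moves the support monotonically. For frontier regression and auction models with several boundary parameters, only first-order validity has been available.

We derive the leading term for any number of boundary and regular parameters and any smooth function of the boundary parameters. It has order $1/n$ and equals the Lie derivative of the prior along an explicit vector field. This field is the horizontal lift of a unit normal in a Finsler metric, which is built from a Poisson polyhedron and depends on the credibility level. Because of this dependence, the non-regular analogue of the Welch–Peers theorem is false. For one boundary parameter, we characterize the matching priors and the obstruction to their existence. No smooth prior is matching at two different levels for the uniform distribution on $(\gamma,\gamma^2)$, and none is matching at all levels for the difference of two exponential locations with unknown scales.

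**Keywords:** Bayesian statistics, information geometry, parameter-dependent support, probability matching prior, Finsler metric

**MSC Classification:** Primary 62F15; Secondary 62B11, 62E20

## 1 Introduction

One way to justify a noninformative prior is to show that its credible bounds are accurate confidence bounds. In a regular model with one parameter, Welch and Peers (1963) prove that the Jeffreys prior removes the leading coverage error at every level. With nuisance parameters, Peers (1965) obtains one partial differential equation, which is free of the level and always locally solvable. Its solutions are the probability matching priors (see Datta and Mukerjee, 2004).

Less is known when the support depends on the parameter. Ghosal (1999) finds the matching prior for a scalar parameter that moves the support monotonically, and Hashimoto (2019) finds the moment matching prior for that model. Yoshioka and Tanaka (2025) treat one-sided truncated families with several regular parameters. In the exponential case, they show that both conditions involve the Lie derivative along one vector field $\chi$. They leave open the extension of this structure to more general non-regular models.

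Many applications need such models. In frontier regression and auction models, the boundary depends on covariates and on several parameters, and the limit likelihood involves a Poisson process (Smith, 1994; Hirano and Porter, 2003). Chernozhukov and Hong (2004) prove that the coverage error of posterior quantiles tends to zero there. Shimizu and Otsu (2024) give first-order optimal tests for a scalar boundary parameter. To our knowledge, the order of the coverage error has not been determined in this generality. Even the uniform distribution on $(\gamma,\gamma^2)$ lies outside the existing matching theory. It has competing default priors (Berger, Bernardo and Sun, 2009; Shemyakin, 2014), and Martin and Lin (2016) obtain exact intervals for it by dispensing with a prior.

On the geometric side, Amari (1984) proposes that non-regular models carry a Finsler structure in place of a Riemannian one. We find that coverage is governed by a family of Finsler metrics, one for each level, together with a connection that generalizes $\chi$.

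Our main result is the expansion
$$
P_\omega\{\psi\le\psi_{n,\alpha}\}=\alpha+\frac1n\,\frac{\mathcal L_{V_\alpha}(\pi\,d\omega)}{\pi\,d\omega}+o\Big(\frac1n\Big)
$$
for the posterior $\alpha$-quantile $\psi_{n,\alpha}$ of a function $\psi$ of the boundary parameters. The vector field $V_\alpha$ is explicit and does not depend on the prior $\pi$. This answers the question of Yoshioka and Tanaka for probability matching in models with a moving boundary. It also shows that a matching prior need not exist. A dependence on the level is familiar in predictive matching (Sweeting, 2008), and here it occurs in the leading term for ordinary posterior quantiles.

The proof has two parts. We first embed the true distribution in an exact translation family, where the matching property of Pitman (1939) is available, and deduce that the coefficient of $1/n$ exists. We then identify the coefficient by integrating against test functions. The second part is a form of the shrinkage argument (Bickel and Ghosh, 1990), written with the symmetric kernel of Eaton (1992).

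Section 2 defines the models. Section 3 states the expansion, and Section 4 gives its geometric meaning. Section 5 studies the existence of matching priors, and Section 6 concludes. The appendices prove the expansion.

## 2 Models with a moving boundary

Let $\Theta\subset\mathbb R^d$ and $\Gamma\subset\mathbb R^p$ be open, with $d\ge0$ and $p\ge1$. Write $\omega=(\theta,\gamma)\in\Omega=\Theta\times\Gamma$. We observe i.i.d. variables $Z_1,\dots,Z_n$ in a standard Borel space, with density
$$
f(z;\omega)=e^{l(z;\omega)}\,1_{\mathcal S_\gamma}(z)
$$
with respect to a $\sigma$-finite measure $dz$. We call $\theta$ the *regular parameter* and $\gamma$ the *boundary parameter*. We assume that each point of $\Omega$ has a convex neighborhood $N$ on which the following conditions hold.

**(A1)** A part of the sample space, called the *collar*, is identified with $\mathcal X\times(-1,1)$. On it, $dz=\mu(dx)\,dy$ with $\mu$ finite. Outside the collar, the support is a fixed set $\mathcal S^0$. Inside the collar, the support is $\{y\ge b(x,\gamma)\}$, where $|b|\le1/4$. On the whole collar, $b$ and $l$ are $C^4$ in $(y,\omega)$ and are bounded together with these derivatives. The velocity $w=\partial_\gamma b\in\mathbb R^p$ satisfies $\inf|w|>0$, and $\int ww^\top d\mu$ is nonsingular.

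**(A2)** For $z\in\mathcal S^0$, the function $l(z;\cdot)$ is $C^4$. Its derivatives of orders one to four are bounded by a function $M(z)$ such that $\int_{\mathcal S^0}(1+M)^k\sup_N e^{l}\,dz<\infty$ for every $k$. The Fisher information for $\theta$ is positive definite.

The variable $x$ labels the points of the boundary. It may be a covariate, a choice between the two endpoints of an interval, or a point on the smooth boundary of a multivariate support.

A *prior* is a smooth positive density $\pi$ on $\Omega$, possibly improper. We denote the posterior by $\Pi_n$, and set $\Pi_n=0$ when it is improper. Every prior in this paper is assumed to satisfy the following condition.

**(A3)** For every $\delta>0$, $E_\omega\Pi_n\{\omega':|\omega'-\omega|\le\delta\}=1-O(n^{-4})$, locally uniformly in $\omega$.

Suppose that $\omega$ can be tested against $\{|\omega'-\omega|>\delta\}$ with exponentially small errors, locally uniformly. Then (A3) holds for every proper $\pi$, by the argument of Schwartz (1965) and the denominator bound in Appendix A.1.

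We now define the geometric objects. Write $\partial_i=\partial/\partial\theta^i$ and $\partial_a=\partial/\partial\gamma^a$, and sum over repeated upper and lower indices. Put
$$
g_{ij}=-E[\partial_i\partial_jl],\qquad A_{ai}=E[\partial_a\partial_il],\qquad \chi_a=\partial_a+A_{ai}g^{ij}\partial_j ,
\tag{1}
$$
where $(g^{ij})=(g_{ij})^{-1}$. For a one-sided truncated family, $\chi_1$ is the vector field of Yoshioka and Tanaka (2025).

Let $\nu_\omega(dx)=e^{l(x,b(x,\gamma);\omega)}\mu(dx)$. Differentiating $\int f\,dz=1$ gives
$$
\lambda:=E[\partial_\gamma l]=\int w\,d\nu_\omega .
$$
Let $\{(x_j,s_j)\}$ be a Poisson process on $\mathcal X\times(0,\infty)$ with intensity $\nu_\omega(dx)\,ds$. Define a random convex set and a probability measure on it by
$$
K=\{h\in\mathbb R^p: w(x_j,\gamma)\cdot h\le s_j\text{ for all }j\},\qquad Q_{K,\Lambda}(dh)\propto e^{\Lambda\cdot h}1_K(h)\,dh .
\tag{2}
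$$
The measure $Q_{K,\lambda}$ is the limit posterior of $n(\gamma'-\gamma)$ (Chernozhukov and Hong, 2004). The law of $K$ does not depend on the choice of the collar, since
$$
P(h_1,\dots,h_m\in K)=\lim_n P_\omega\Big(\bigcap_{j\le m}\mathcal S_{\gamma+h_j/n}\Big)^n .
$$

For $\xi\ne0$ and $0<\alpha<1$, let $q$ be the $\alpha$-quantile of $\xi\cdot h$ under $Q_{K,\lambda}$. Define
$$
v_\alpha(\omega,\xi)=E\,\mathrm{Cov}_{Q_{K,\lambda}}\big(h,\,1\{\xi\cdot h>q\}\big),\qquad H_\alpha(\omega,\xi)=\xi\cdot v_\alpha(\omega,\xi),
\tag{3}
$$
and $H_\alpha(\omega,0)=0$. The bound (B.1) in Appendix B shows that these quantities are well defined and locally bounded.

**Example 1** (Uniform distributions). Let $Z$ be uniform on $(\gamma,\gamma^2)$ with $\gamma>1$. Here $d=0$, and $\mathcal X$ consists of the two endpoints. The posterior is supported on $[\sqrt{\max Z_i},\min Z_i]$, so (A3) holds for every smooth positive $\pi$.

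**Example 2** (Frontier regression). Let $Y=x\cdot\gamma+\epsilon$. The covariate $x$ is bounded and bounded away from zero, and $E[xx^\top]$ is nonsingular. The error is independent of $x$ and has a smooth density $f_0(\epsilon;\theta)$ on $[0,\infty)$ such that $f_0(0;\theta)>0$ and (A2) holds.

**Example 3** (Two exponential populations). A label $x\in\{1,2\}$ is drawn with equal probabilities. We observe $x$ and $Y=\gamma^x+\sigma_x\epsilon$, where $\epsilon$ is standard exponential. The regular parameter is $\theta=(\sigma_1,\sigma_2)$.

## 3 Probability matching priors for models with several boundary parameters

The parameter of interest is a smooth function $\psi:\Gamma\to\mathbb R$ with $d\psi\neq0$. Its posterior quantile is
$$
\psi_{n,\alpha}=\sup\{t:\Pi_n(\psi\le t)\le\alpha\}.
$$
We call $\pi$ *matching at level $\alpha$* on an open set $O\subset\Omega$ if
$$
P_\omega\{\psi(\gamma)\le\psi_{n,\alpha}\}=\alpha+o(n^{-1})\qquad(\omega\in O).
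$$
A *probability matching prior* is one that is matching at every level.

We begin with the posterior. For the true value $\omega$, put $u=\sqrt n(\theta'-\theta)$, $h=n(\gamma'-\gamma)$ and $R=n^{1/100}$. Let $\mathcal B=\{\omega':|u|\le R,\ |h|\le R\}$.

**Lemma 1.** *The following statements hold locally uniformly in $\omega$.*

*(i) $E_\omega\Pi_n(\mathcal B)=1-O(n^{-4})$.*

*(ii) With probability $1-O(n^{-2})$, the density of $h$ under $\Pi_n(\cdot\mid\mathcal B)$ is proportional to*
$$
\prod_{i=1}^n1_{\mathcal S_{\gamma+h/n}}(Z_i)\,\exp\big\{\Lambda\cdot h+n^{-1}B(h)+O(n^{-5/4})\big\}\qquad(|h|\le R),
$$
*where*
$$
\Lambda_a=\frac1n\Big\{\sum_{i=1}^n\chi_al(Z_i;\omega)+\chi_a\log\pi(\omega)+\mathcal P_a(W)\Big\}.
\tag{4}
$$
*Here $W$ is a vector of centered and normalized sums, $B$ is a quadratic form, and $\mathcal P_a$ is a polynomial. The coefficients of $B$ and $\mathcal P_a$ are continuous in $\omega$ and do not depend on $n$ or $\pi$.*

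The proof is given in Appendix A. To this order, the prior affects the posterior of $\gamma$ only through $\chi_a\log\pi$. Hence the fields $\chi_a$ are common to all matching criteria based on this correction, whether they use quantiles or moments.

Define the vector field
$$
V_\alpha=v_\alpha^a(\omega,d\psi)\,\chi_a .
\tag{5}
$$
For a vector field $V$, define $\operatorname{div}_\pi V$ by $\mathcal L_V(\pi\,d\omega)=(\operatorname{div}_\pi V)\,\pi\,d\omega$. Thus $\operatorname{div}_\pi V=\pi^{-1}\operatorname{div}(\pi V)$. When $V$ is only known to be continuous, this means
$$
\int\phi\,(\operatorname{div}_\pi V)\,\pi\,d\omega=-\int(V\phi)\,\pi\,d\omega\qquad(\phi\in C_c^\infty(\Omega)).
$$

**Theorem 2.** *Assume (A1)–(A3). Then $V_\alpha$ is continuous, $\operatorname{div}_\pi V_\alpha$ is a continuous function of $(\omega,\alpha)$, and*
$$
P_\omega\{\psi(\gamma)\le\psi_{n,\alpha}\}=\alpha+\frac1n\operatorname{div}_\pi V_\alpha(\omega)+o\Big(\frac1n\Big)
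\tag{6}
$$
*uniformly on compact subsets of $\Omega\times(0,1)$. In particular, $\pi$ is matching at level $\alpha$ on $O$ if and only if*
$$
\mathcal L_{V_\alpha}(\pi\,d\omega)=0\quad\text{on }O.
\tag{7}
$$

The proof is given in Appendix B. The vector $\Lambda$ generally fluctuates at order $n^{-1/2}$, but (6) has no term of that order for any prior.

The expansion also gives a correction that works whether or not a matching prior exists.

**Corollary 3.** *Let $\hat\omega$ be an estimator with $P_\omega(|\hat\omega-\omega|>\delta)=o(n^{-1})$ for every $\delta>0$. Put $\hat\alpha=\alpha-n^{-1}\operatorname{div}_\pi V_\alpha(\hat\omega)$. Then $P_\omega\{\psi(\gamma)\le\psi_{n,\hat\alpha}\}=\alpha+o(n^{-1})$.*

*Proof.* Fix $\epsilon>0$. With probability $1-o(n^{-1})$, the level $\hat\alpha$ lies between the two levels $\alpha-n^{-1}\{\operatorname{div}_\pi V_\alpha(\omega)\pm\epsilon\}$. Apply (6) to these levels and use the monotonicity of quantiles. ∎

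**Example 2** (Frontier regression, continued). Put $c(\theta)=f_0(0;\theta)$ and
$$
\chi^0=-g^{ij}E[\partial_i\partial_\epsilon\log f_0]\,\partial_j .
$$
Then $\chi_a=\partial_a+E[x_a]\chi^0$. Scaling the Poisson process gives $v_\alpha(\omega,\xi)=v^0_\alpha(\xi)/c(\theta)$, where $v^0_\alpha$ depends only on the law of $x$. For $\psi=\xi\cdot\gamma$ and $\pi=\pi(\theta)$, it follows that
$$
\operatorname{div}_\pi V_\alpha=\{v_\alpha^0(\xi)\cdot E[x]\}\operatorname{div}_\pi(\chi^0/c).
$$
Thus the single equation $\operatorname{div}(\pi\chi^0/c)=0$ gives matching for all linear functions of $\gamma$, all levels and all designs. For $d=1$, its solution is
$$
\pi(\theta)\propto\frac{g_{11}(\theta)\,f_0(0;\theta)}{|E[\partial_\theta\partial_\epsilon\log f_0]|}
$$
on any interval where the denominator is nonzero. For the Lomax density $\theta(1+\epsilon)^{-\theta-1}$, this is $(\theta+1)/\theta^2$.

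## 4 The Finsler structure behind the Lie derivative

The fields $\chi_a$ span a complement to the fibers of $\Omega\to\Gamma$, so they define a connection. The field $V_\alpha$ is the horizontal lift of $v_\alpha$. The next theorem identifies $v_\alpha$ as a unit normal. For a function $\phi$ on $\Omega$, write $\chi\phi=(\chi_1\phi,\dots,\chi_p\phi)$.

**Theorem 4.** *The function $H_\alpha(\omega,\cdot)$ is convex and positively homogeneous. Away from the origin it is positive and $C^1$, with gradient $v_\alpha(\omega,\cdot)$. A prior $\pi$ is matching at level $\alpha$ on $O$ if and only if*
$$
\int\big\{H_\alpha(\omega,\chi(\psi+\phi))-H_\alpha(\omega,\chi\psi)\big\}\,\pi\,d\omega\ge0\qquad\text{for all }\phi\in C_c^\infty(O).
\tag{8}
$$

*Proof.* Among sets of $Q_{K,\lambda}$-probability $1-\alpha$, the integral of $\xi'\cdot h$ is largest on an upper level set of $\xi'\cdot h$. Hence $\xi'\cdot v_\alpha(\omega,\xi)\le H_\alpha(\omega,\xi')$, with equality for $\xi'=\xi$. Thus $H_\alpha$ is a supremum of linear functions, and $v_\alpha(\omega,\xi)$ is a subgradient at $\xi$. By dominated convergence, $v_\alpha$ is continuous in $\xi\ne0$, so it is the gradient. Positivity holds because $\xi\cdot h$ has a continuous distribution.

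Replace $\phi$ by $t\phi$ in (8). The integral is convex in $t$ and vanishes at zero. Since $\chi\psi=d\psi$, its derivative at zero is $\int(V_\alpha\phi)\,\pi\,d\omega$. Therefore (8) is equivalent to (7). ∎

The function $H_\alpha$ is thus the dual norm of a Finsler metric, which need not be reversible. Up to the factor $1-\alpha$, it is the mean support function of a centered zonoid trimmed region of the limit posterior, in the sense of Koshevoy and Mosler (1997). For $d=0$, the coefficient in (6) is the $\pi$-weighted anisotropic mean curvature of the hypersurface $\{\psi=\text{const}\}$. Matching means that these hypersurfaces are minimal.

For comparison, insert a normal distribution with covariance $g^{-1}$ into (3). The result is a function of $\alpha$ times $(\xi^\top g^{-1}\xi)^{1/2}$. The level then drops out of (7), which becomes the equation of Peers (1965). The Poisson limit has no such factorization in general.

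The connection is flat when $l=\theta^iF_i(z)+F_0(z)-\Psi(\theta,\gamma)$. Indeed, the expectation parameters $\eta_i=\partial_i\Psi$ satisfy $\chi_a\eta_i=0$, so $\chi_a=\partial/\partial\gamma^a$ in the coordinates $(\eta,\gamma)$. Condition (7) becomes
$$
\frac{\partial}{\partial\gamma^a}\Big|_{\eta}\Big(\frac{\pi\,v_\alpha^a}{\det g}\Big)=0 .
$$
The decomposition into submodels found by Yoshioka and Tanaka therefore persists for exponential families with a general moving boundary.

## 5 Existence of probability matching priors

Let $p=1$, $\psi=\gamma$ and $\chi=\chi_1$. Put
$$
c_\pm=\int w_\pm\,d\nu_\omega,\qquad c=c_++c_-,\qquad t=c_+/c,
$$
where $w_\pm$ are the positive and negative parts of $w$. As $\gamma$ increases, the support loses probability at rate $c_+$ and gains it at rate $c_-$. Monotone supports have $t=0$ or $t=1$.

**Theorem 5.** *For $p=1$, we have $V_\alpha=H_\alpha\chi$, where*
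$$
H_\alpha=\int_0^\infty\frac{\alpha(1-\alpha)}{\alpha e^{c_+s}+(1-\alpha)e^{c_-s}}\,ds .
\tag{9}
$$
*For a prior $\pi$, the following statements are equivalent on any open set.*

*(a) $\pi$ is matching at every level.*

*(b) $\pi$ is matching at two different levels.*

*(c) $\chi t=0$ and $\mathcal L_{\chi/c}(\pi\,d\omega)=0$.*

*Proof.* Write $\beta=1-\alpha$. The length $\ell$ of the interval $K$ is a sum of independent exponential variables with rates $c_+$ and $c_-$, and $\lambda=c_+-c_-$.

Suppose that $\lambda>0$, and put $\varrho=c_-/\lambda$. Then $T=1-e^{-\lambda\ell}$ has the $\mathrm{Beta}(2,\varrho)$ distribution, with $T=1$ if $\varrho=0$. The $\alpha$-quantile of $Q_{K,\lambda}$ is $\max K+\lambda^{-1}\log(1-\beta T)$. Integrating the quantile function gives
$$
H_\alpha=\frac1\lambda\sum_{m\ge1}\frac{E[T^m]}{m(m+1)}(\beta-\beta^{m+1}).
$$
Since $E[T^m]/\{m(m+1)\}=\int_0^1u^{\varrho+1}(1-u)^{m-1}du$, we obtain
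$$
H_\alpha=\frac{\alpha\beta}\lambda\int_0^1\frac{u^\varrho}{\alpha+\beta u}\,du .
\tag{10}
$$
The substitution $u=e^{-\lambda s}$ gives (9). The case $\lambda<0$ follows by the reflection $h\mapsto-h$, which interchanges $(\alpha,c_+)$ and $(\beta,c_-)$. For $\lambda=0$, we have $H_\alpha=\alpha\beta E[\ell]/2=\alpha\beta/c_+$, which also agrees with (9).

By (9), $cH_\alpha$ is a smooth function of $t$ alone for each $\alpha$. Hence (c) implies (a), and (a) clearly implies (b).

Assume (b) for $\alpha<\alpha'$, and write $\beta'=1-\alpha'$. The equations $\operatorname{div}(\pi H_\alpha\chi)=\operatorname{div}(\pi H_{\alpha'}\chi)=0$ show that
$$
\mathcal R_{\alpha,\alpha'}(t)=\frac{H_\alpha/(\alpha\beta)}{H_{\alpha'}/(\alpha'\beta')}
$$
is constant along the integral curves of $\chi$. We claim that this function of $t$ is strictly increasing.

For $t>1/2$, formula (10) expresses it as the mean of $(\alpha'+\beta'u)/(\alpha+\beta u)$ under the density proportional to $u^\varrho/(\alpha'+\beta'u)$. The function being averaged exceeds one and is strictly decreasing on $(0,1)$. The derivative of the mean in $\varrho$ is the covariance of this function with $\log u$, which is negative. Since $\varrho=(1-t)/(2t-1)$ decreases in $t$, the ratio is strictly increasing and greater than one on $(1/2,1]$. Moreover,
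$$
\mathcal R_{\alpha,\alpha'}(1/2)=1,\qquad \mathcal R_{\alpha,\alpha'}(t)=1/\mathcal R_{\beta',\beta}(1-t).
$$
This proves the claim. It follows that $\chi t=0$. The equation $\operatorname{div}(\pi H_\alpha\chi)=0$ then reduces to $\operatorname{div}(\pi\chi/c)=0$. ∎

The second equation in (c) is always locally solvable by characteristics. For truncated families it is the equation of Ghosal (1999) and of Yoshioka and Tanaka (2025). The first equation does not involve the prior. It is an obstruction in the model itself, and it vanishes automatically for monotone supports. For $d=0$, condition (c) says that $t$ is constant and $\pi\propto c$ on each interval.

**Example 1** (Uniform distributions, continued). We have $c_+=1/(\gamma^2-\gamma)$ and $c_-=2\gamma/(\gamma^2-\gamma)$, so $t=1/(1+2\gamma)$. The unique prior that is matching at level $\alpha$ is
$$
\pi_\alpha(\gamma)\propto\Big\{(\gamma^2-\gamma)\int_0^\infty\frac{ds}{\alpha e^s+(1-\alpha)e^{2\gamma s}}\Big\}^{-1}.
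$$
No prior is matching at two levels on any interval of values of $\gamma$. For instance, no prior removes the $1/n$ error from both the $2.5\%$ and the $97.5\%$ bounds.

For $p\ge2$, an obstruction can occur even when the support is monotone in each coordinate.

**Example 3** (Two exponential populations, continued). Let $\psi$ be the difference $\gamma^1-\gamma^2$ of the two locations. From (1), $\chi_a=\partial/\partial\gamma^a-\partial/\partial\sigma_a$. Up to translation, $Q_{K,\lambda}$ is the law of $(-2\sigma_1\epsilon_1,-2\sigma_2\epsilon_2)$ with independent standard exponential variables.

For $\xi_1>0>\xi_2$, put $\tau_1=2\sigma_1\xi_1$, $\tau_2=-2\sigma_2\xi_2$ and $t=\tau_1/(\tau_1+\tau_2)$. The variable $\tau_2\epsilon_2-\tau_1\epsilon_1$ is negative with probability $t$ and has exponential tails on both sides. Hence
$$
H_\alpha=\begin{cases}\alpha\{\tau_2+\tau_1\log\frac t\alpha\},&\alpha<t,\\[2pt](1-\alpha)\{\tau_1+\tau_2\log\frac{1-t}{1-\alpha}\},&\alpha>t.\end{cases}
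$$
Put $e_1=2\sigma_1\chi_1$ and $e_2=-2\sigma_2\chi_2$. Differentiate in $\xi$ at $(1,-1)$, where $t=\sigma_1/(\sigma_1+\sigma_2)$. Theorem 4 gives
$$
V_\alpha=\begin{cases}\alpha\{(\log\frac t\alpha)\,e_1+(1-t)(e_1+e_2)\},&\alpha<t,\\[2pt](1-\alpha)\{(\log\frac{1-t}{1-\alpha})\,e_2+t(e_1+e_2)\},&\alpha>t.\end{cases}
$$
Let $D_a=\operatorname{div}_\pi e_a$. Since $e_1t=e_2t=-2t(1-t)$, we obtain
$$
\operatorname{div}_\pi V_\alpha=\begin{cases}\alpha\{D_1\log\frac t\alpha+(1-t)(D_1+D_2+4t-2)\},&\alpha<t,\\[2pt](1-\alpha)\{D_2\log\frac{1-t}{1-\alpha}+t(D_1+D_2+4t-2)\},&\alpha>t.\end{cases}
$$
This vanishes for all $\alpha$ only if $D_1=D_2=0$ and $t=1/2$. Thus every prior has a nonzero $1/n$ error at some level wherever $\sigma_1\ne\sigma_2$. There is no probability matching prior for the difference of the locations on any open set.

## 6 Concluding remarks

For models with a moving boundary, the leading coverage error of a posterior quantile is the Lie derivative of the prior along $V_\alpha$. The regular parameters enter through the connection (1), and the boundary enters through the norms (3). For a one-sided truncated family, all the fields $V_\alpha$ are constant multiples of $\chi/c$, which explains why one equation suffices there. In general the equations for different levels are incompatible, and Corollary 3 gives a correction.

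We have proved a remainder of $o(n^{-1})$, whereas Ghosal (1999) and Yoshioka and Tanaka (2025) define matching with a remainder of $O(n^{-2})$. Our non-existence results therefore also hold under their definition. We have not treated parameters of interest that involve $\theta$, jumps in the interior of the support, or densities that vanish or diverge at the boundary.

## Appendix A Proof of Lemma 1

In both appendices, the true value $\omega$ lies in a small neighborhood of a fixed point $\omega_*$, and $n$ is large. The letters $c$, $C$ and $\kappa$ denote positive constants that do not depend on $\omega$ or $n$.

### A.1 Localization

Let $d_H$ be the Hellinger distance. For $\omega'$ near $\omega$,
$$
c(|\theta'-\theta|^2+|\gamma'-\gamma|)\le d_H^2(P_\omega,P_{\omega'})\le C(|\theta'-\theta|^2+|\gamma'-\gamma|).
$$
The upper bound follows from (A1) and (A2). For the lower bound, the symmetric difference of the supports contributes at least
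$$
c\int|b(x,\gamma')-b(x,\gamma)|\,d\mu\ge c|\gamma'-\gamma| .
$$
Positivity of $g$ and the triangle inequality give $c|\theta'-\theta|\le d_H+C|\gamma'-\gamma|^{1/2}\le Cd_H$.

Take a small $\delta>0$. Partition $\{|\omega'-\omega|\le\delta\}\setminus\mathcal B$ into $n^{O(1)}$ cells of diameter at most $1/n$. Each cell lies in a Hellinger ball of radius $Cn^{-1/2}$, whose distance from $P_\omega$ is at least $c(R/n)^{1/2}$.

We use the convexity argument of Le Cam (1986, Chapter 16). Under the prior mixture over a cell, the conditional law of each observation given the earlier ones lies in the same ball. Its affinity with $P_\omega$ is therefore at most $1-cR/n$. Write $\mathrm{LR}$ for the likelihood ratio relative to $\omega$. Integrating out one observation at a time gives
$$
E\Big(\int_{\rm cell}\mathrm{LR}\,\pi\,d\omega'\Big)^{1/2}\le Ce^{-cR}.
$$
Hence the integral over all cells is at most $e^{-cR}$ with probability $1-O(n^{-4})$.

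With probability $1-O(n^{-4})$, every collar observation satisfies $y-b(x,\gamma)\ge Cn^{-5}$, and $\sum_iM(Z_i)\le n^5$. Here we extend $M$ by a constant to the collar. On this event, $\mathrm{LR}\ge c$ on the ball of radius $n^{-5}$ about $\omega$. Thus $\int\mathrm{LR}\,\pi\,d\omega'\ge cn^{-5(d+p)}$. Together with (A3), this proves (i).

### A.2 Translations of the sample

We prove (ii) in a stronger form, which Appendix B needs. Choose a smooth vector field with compact support in $(-1,1)$ that equals $\partial_y$ on $[-1/2,1/2]$. Let $\Phi_s$ be its flow. For $v\in\mathbb R^p$, put
$$
T_v(x,y)=(x,\Phi_{w(x,\gamma)\cdot v}(y))
$$
on the collar, and let $T_v$ be the identity elsewhere. The true value $\gamma$ is held fixed, so $T_vT_{v'}=T_{v+v'}$. We apply $T_v$ to a sample coordinatewise.

For small $v$, the variable $T_vZ_1$ has support $\mathcal S^0\cup\{y\ge b+w\cdot v\}$. Its log density there is
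$$
l^0(z;v)=l(T_{-v}z;\omega)+\log\operatorname{Jac}T_{-v}(z).
$$
Differentiating the total mass gives $E[\partial_vl^0(Z_1;0)]=\lambda$.

Put $\tilde l(z;\theta',\gamma',v)=l(T_{-v}z;\theta',\gamma')$. Let $W$ collect the sums $n^{-1/2}\sum_i\{F(Z_i)-EF\}$, where $F$ is a derivative of order one to three of $\tilde l$ at $(\theta,\gamma,0)$ or of $l^0$ at $0$. Each moment of $W$ is bounded in $n$. Thus the event
$$
G_0=\Big\{|W|\le R^{1/2},\ n^{-1}\sum_iM(Z_i)\le C\Big\}
$$
has probability $1-O(n^{-2})$.

### A.3 Integration over the regular parameter

Let $\theta'=\theta+u/\sqrt n$ and $\gamma'=\gamma+e/n$. We claim that on $G_0$, uniformly for $|e|,|k|\le R$,
$$
\log\int_{|u|\le R}\pi(\theta',\gamma')\,e^{\sum_i\tilde l(Z_i;\theta',\gamma',k/n)}du=C_n(k)+\Lambda\cdot e+\frac{B(e,k)}n+O(n^{-5/4}).
\tag{A.1}
$$
Here $C_n(k)$ does not depend on $e$, the vector $\Lambda$ has the form (4), and $B$ is a quadratic form with coefficients continuous in $\omega$. Taking $k=0$ proves (ii).

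Write $\zeta=(e,k)$. A subscript $\zeta$ denotes a derivative of $\tilde l$ in $(\gamma',v)$, and a bar denotes a sample mean. By Taylor's theorem, the log ratio of the integrand at $\zeta$ to the integrand at $0$ is
$$
\Xi(u)=\bar l_\zeta[\zeta]+\frac{\bar l_{\zeta\theta}[\zeta,u]}{\sqrt n}+\frac1n\Big\{\tfrac12El_{\zeta\theta\theta}[\zeta,u,u]+\tfrac12El_{\zeta\zeta}[\zeta,\zeta]+e\cdot\partial_\gamma\log\pi\Big\}+O(n^{-5/4}).
$$

Let $E^*$ denote integration over $|u|\le R$ against the normalized integrand at $\zeta=0$. Up to a constant, its log density is
$$
W_\theta\cdot u-\tfrac12g[u,u]+\frac1{\sqrt n}\Big\{\tfrac12W_{\theta\theta}[u,u]+\tfrac16El_{\theta\theta\theta}[u,u,u]+u\cdot\partial_\theta\log\pi\Big\}+O(R^4/n).
$$
The normal distribution $N(g^{-1}W_\theta,g^{-1})$ has mass $O(e^{-cR^2})$ outside $|u|\le R$. Expanding the exponential therefore gives
$$
E^*u=g^{-1}W_\theta+\frac{g^{-1}\partial_\theta\log\pi+\mathcal P'(W)}{\sqrt n}+O(R^7/n),\qquad \mathrm{Var}^*u=g^{-1}+O(R^5/\sqrt n),
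$$
where $\mathcal P'$ is a polynomial of degree at most two. Since $|\Xi-E^*\Xi|\le CR^2/\sqrt n$, we have
$$
\log E^*e^\Xi=E^*\Xi+\tfrac12\mathrm{Var}^*\Xi+O(n^{-5/4}).
$$
Substitution gives (A.1) and (4). ∎

We record one more consequence. Let $\phi$ be smooth, and take $k=0$ and $e=h$. On $G_0$,
$$
\frac{e^\Xi}{E^*e^\Xi}=1+\frac{h^aA_{ai}(u^i-E^*u^i)}{\sqrt n}+O(R^4/n).
$$
Also,
$$
\phi(\omega')=\phi(\theta',\gamma)+\frac{h^a\partial_a\phi(\omega)}n+O(n^{-5/4}),\qquad \phi(\theta',\gamma)=\phi(\omega)+\frac{u^i\partial_i\phi(\omega)}{\sqrt n}+O(R^2/n).
$$
Combining these expansions, we obtain
$$
E_{\Pi_n}[\phi(\omega')\mid h,\mathcal B]=E^*\phi(\theta',\gamma)+n^{-1}h^a\chi_a\phi(\omega)+O(n^{-5/4}).
\tag{A.2}
$$

## Appendix B Proof of Theorem 2

Both sides of (6) are invariant under changes of coordinates on $\Gamma$. Since the posterior localizes, we may assume that $\psi=\gamma^1$ near $\gamma_*$.

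Take sequences $\omega_n\to\omega_*$ and $\alpha_n\to\alpha_*\in(0,1)$, and omit their index. Let $U(Z)$ be the probability of $\{h^1\le0\}$ under the posterior restricted to $\mathcal B$, computed from the sample $Z=(Z_1,\dots,Z_n)$. By Lemma 1(i), it differs from $\Pi_n\{\psi(\gamma')\le\psi(\gamma)\}$ by at most $n^{-2}$, with probability $1-O(n^{-2})$.

In B.1–B.4 we show that
$$
n\{P(U\le\alpha)-\alpha\}\quad\text{converges along every such pair of sequences.}
\tag{$*$}
$$
By interleaving sequences, the limit is a function $D(\omega_*,\alpha_*)$ of their limits alone. Applying $(*)$ to $\alpha_n\pm n^{-2}$ shows that $n$ times the coverage error has the same limit. Convergence along all convergent sequences implies that $D$ is continuous and that the convergence is locally uniform. In B.5 we identify $D$.

### B.1 The sample polyhedron

For the collar observations, put
$$
s_j=n\{y_j-b(x_j,\gamma)\},\qquad w_j=w(x_j,\gamma),\qquad \ddot b_j=\partial_\gamma^2b(x_j,\gamma).
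$$
Order them so that $s_1<s_2<\cdots$, with $s_j=\infty$ after the last one. From now on, $K$ is defined by (2) with these points. Let $r=\min(1,s_2)$. Then $P(r<t)\le Ct^2$.

The set $K$ contains a half-ball of radius $cr$ about the origin. Hence it contains a ball of radius $cr$, with a smaller $c$, about a point $h_0$ with $|h_0|\le1$.

Partition $\mathcal X$, up to a null set, into finitely many sets of positive measure on which $w(\cdot,\gamma)$ oscillates by at most a small $\delta$. One partition works for all $\gamma$ near $\gamma_*$. Let $S$ be the smallest number such that each of these sets contains an $x_j$ with $s_j\le S$. Then $P(S>t)\le Ce^{-ct}$ for $t\le n/2$.

For $h\in K$, we have $w\cdot h\le S+\delta|h|$ almost everywhere. If $\delta$ is small enough, then
$$
\lambda\cdot h=2\int(w\cdot h)_+d\nu_\omega-\int|w\cdot h|\,d\nu_\omega\le CS-2\kappa|h| .
$$
Consequently, for $|\Lambda'-\lambda|\le\kappa$,
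$$
\frac{dQ_{K,\Lambda'}}{dh}\le e^{L-\kappa|h|},\qquad L=C\{1+S+\log(1/r)\}.
\tag{B.1}
$$
The same argument applies to the Poisson process, for which $L$ has all moments.

Let $F_{\Lambda'}$ and $\rho_{\Lambda'}$ be the distribution function and the density of $h^1$ under $Q_{K,\Lambda'}$. A marginal of a log-concave density is log-concave (Prékopa, 1973), so $\rho_{\Lambda'}$ is unimodal. By (B.1), an arbitrarily small fixed mass lies outside $[-CL,CL]$ when $C$ is large. Hence $\rho_{\Lambda'}(t)\ge c/L$ whenever $F_{\Lambda'}(t)$ lies in a fixed compact subset of $(0,1)$. For such $t$ and every $m$, (B.1) gives
$$
E_{\Lambda'}|h|^m\le C_mL^m,\qquad E_{\Lambda'}[\,|h|^m\mid h^1=t\,]\le C_mL^m .
\tag{B.2}
$$

Define
$$
G=G_0\cap\{S\le R^{1/2},\ r\ge n^{-2/3}\}.
$$
Then $P(G^c)=O(n^{-4/3})$, and $L\le CR^{1/2}$ on $G$. Since $E[r^{-7/4}]$ is bounded, Hölder's inequality shows that
$$
1_G\,L^3(1+|W|)^m/r\quad\text{is uniformly integrable for every }m.
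\tag{B.3}
$$

The collection $(W,S,1_G,(w_j,\ddot b_j,s_j)_{j\ge1})$ converges in law. Its limit is formed from the Poisson process at $\omega_*$ and an independent normal vector. To see this, apply the Poisson limit theorem to the observations with $s_j\le t$. They contribute $o_P(1)$ to $W$. Conditionally on them, the central limit theorem applies to the remaining observations.

By Skorokhod's theorem, we may realize the samples on one probability space so that this convergence is almost sure. We denote limits by a star. Almost surely, $L$ stays bounded, $G$ eventually occurs, and the hyperplanes $\{w_{j*}\cdot h=s_{j*}\}$ are distinct and locally finite.

If $\Lambda'\to\lambda_*$, the density of $Q_{K,\Lambda'}$ converges to that of $Q_*=Q_{K_*,\lambda_*}$, locally uniformly off these hyperplanes. It is dominated by (B.1). Hence the $\alpha$-quantile of $h^1$ converges to the $\alpha_*$-quantile $q_*$ under $Q_*$. The hyperplane $\{h^1=q_*\}$ meets the interior of $K_*$, so it is none of the limiting hyperplanes. Therefore moments over $\{h^1\le t\}$ and over the section $\{h^1=t\}$ converge when $t\to q_*$.

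### B.2 Averaging over translations

Let $f^0_k$ be the density of the sample $T_{k/n}Z$. On $G$, for $|k|\le2R$, Taylor's theorem gives
$$
\frac{f_k^0(Z)}{f_0^0(Z)}=1_K(k)\exp\big\{\Lambda^0\cdot k+n^{-1}B^0(k)+O(n^{-5/4})\big\},
\tag{B.4}
$$
where $\Lambda^0=n^{-1}\sum_i\partial_vl^0(Z_i;0)$ and $B^0(k)=\frac12E[\partial_v^2l^0][k,k]$.

Let $\Pi^0$ be the probability measure on $|k|\le R$ with density proportional to $f^0_k(Z)$. For a statistic $0\le\varphi\le1$, Fubini's theorem, the substitution $z=T_{k/n}z'$ and the group law give
$$
E\int\varphi(T_{-k/n}Z)\,\Pi^0(dk)=E[\varphi(Z)\Upsilon],\qquad \Upsilon=\int_{|k|\le R}\frac{f^0_k(Z)}{\int_{|k'-k|\le R}f^0_{k'}(Z)\,dk'}\,dk .
$$
Taking $\varphi=1$ shows that $E\Upsilon=1$. On $G$, (B.1) and (B.4) give
$$
\Upsilon\ge\frac{\int_{|k|\le R}f^0_k\,dk}{\int_{|k|\le2R}f^0_k\,dk}\ge1-n^{-2}.
$$
Thus $E|\Upsilon-1|=2E(1-\Upsilon)_+=O(n^{-4/3})$. It follows that
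$$
P(U\le\alpha)-\alpha=E[(J-\alpha)1_G]+O(n^{-4/3}),\qquad J=\Pi^0\{k:U(T_{-k/n}Z)\le\alpha\}.
\tag{B.5}
$$
On $G$, the set $|k|>R/2$ has $\Pi^0$-mass $O(e^{-cR})$, which is negligible.

### B.3 The posterior of a translated sample

We work on $G$, with $|k|\le R/2$. Write the boundary parameter as $\gamma'=\gamma+(h-k)/n$. The sample $T_{-k/n}Z$ lies in $\mathcal S_{\gamma'}$ exactly when $h$ belongs to
$$
K_k=\{h:\ w_j\cdot h+n^{-1}\beta_j(h-k)\le s_j\text{ for all }j\},
$$
where
$$
\beta_j(e)=n^2\{b(x_j,\gamma+e/n)-b(x_j,\gamma)-w_j\cdot e/n\}=\tfrac12\ddot b_j[e,e]+O(|e|^3/n).
$$
By (A.1), $U(T_{-k/n}Z)=\int_{h^1\le k^1}m_k\,dh\big/\int m_k\,dh$, where
$$
m_k(h)=1_{K_k}(h)\,1\{|h-k|\le R\}\exp\big\{\Lambda\cdot h+n^{-1}B(h-k,k)+O(n^{-5/4})\big\}.
$$
We compare $m_k$ with $m(h)=1_K(h)e^{\Lambda\cdot h}$. Define $\varepsilon(k)$ by
$$
U(T_{-k/n}Z)=F_\Lambda(k^1)+n^{-1}\varepsilon(k).
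$$

**A bound.** For every $t\ge0$, we claim that
$$
\int_{|h|\ge t}|m_k-m|\,dh\le\frac C{nr}\int_{|h|\ge t-2}(1+|h|+|k|)^3m\,dh+n^{-2}\int m\,dh .
\tag{B.6}
$$
The region $|h-k|>R$ accounts for the last term, by (B.1). On $K\cap K_k$, the bound follows by expanding the exponential. It remains to treat $K\triangle K_k$.

Since $\inf|w|>0$, we have $s_j-w_j\cdot h_0\ge cr$ for all $j$. The set $K$ is $\{\mathcal N\le1\}$, where
$$
\mathcal N(h)=\max_j\frac{w_j\cdot(h-h_0)}{s_j-w_j\cdot h_0}.
$$
For $h\in K\triangle K_k$ with $|h-k|\le R$, we have $|\mathcal N(h)-1|\le C|h-k|^2/(nr)=o(1)$.

Use polar coordinates about $h_0$, with radius $\varrho$. A ray containing such a point leaves $K$ at a radius $a\le CR$, and $\mathcal N=\varrho/a$ on that ray. All such points on the ray therefore satisfy
$$
|\varrho-a|\le Ca(1+a+|k|)^2/(nr).
$$
On $G$, this is smaller than $a'=\min(1,a/2)$. The radial integrand $\varrho^{p-1}e^{\Lambda\cdot h}$ varies by a bounded factor on $[a-a',a+a']$. Hence its integral over these points is at most $C(1+a+|k|)^3/(nr)$ times its integral over $[a-a',a]$. The latter segment lies in $K$. Integrating over rays proves (B.6).

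With $t=0$, (B.2) and (B.6) give
$$
|\varepsilon(k)|\le C(L+|k|)^3/r .
\tag{B.7}
$$

**A limit.** Almost surely, $\varepsilon(k_n)$ converges whenever $k_n\to k$ and $k^1=q_*$. The limit $\varepsilon_*(k)$ does not depend on the sequence $k_n$.

It suffices to prove convergence of $n\int(m_{k_n}-m)\,dh$ over $\mathbb R^p$ and over $\{h^1\le k_n^1\}$. By (B.1) and (B.6), we may restrict the integrals to a large fixed ball. We choose its boundary to meet every limiting hyperplane in a $(p-1)$-dimensional null set. Only finitely many constraints affect this ball.

The change in the exponential contributes the integral of $B(h-k,k)e^{\lambda_*\cdot h}1_{K_*}$ in the limit. For the change in the set, replace the constraints of $K$ by those of $K_{k_n}$ one at a time. In the $j$th difference, use as coordinates $\tau=n(w_j\cdot h-s_j)$ and the projection of $h$ on $w_{j*}^\perp$. The Jacobian is asymptotic to $1/(n|w_{j*}|)$, and the difference of the two indicators is
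$$
1\{\tau+\beta_j(h-k_n)\le0\}-1\{\tau\le0\}.
$$
This difference vanishes outside a bounded range of $\tau$ and converges almost everywhere. All other factors converge almost everywhere, because the limiting hyperplanes and $\{h^1=q_*\}$ are distinct. Dominated convergence proves the assertion.

### B.4 Existence of the coefficient

Let $q=F_\Lambda^{-1}(\alpha)$, $\mathcal C=\{k^1\le q\}$ and $\mathcal C'=\{k:U(T_{-k/n}Z)\le\alpha\}$. On $G$, write $J-\alpha=J_1+J_2+J_3$, where
$$
J_1=\Pi^0(\mathcal C')-\Pi^0(\mathcal C),\qquad J_2=(\Pi^0-Q_{K,\Lambda^0})(\mathcal C),\qquad J_3=Q_{K,\Lambda^0}(\mathcal C)-\alpha .
$$
By (4), $\sqrt n(\Lambda-\lambda)$ and $\sqrt n(\Lambda^0-\lambda)$ converge almost surely and are bounded by $C(1+|W|)^2$. By (B.4), $d\Pi^0/dQ_{K,\Lambda}\to1$ uniformly on $K\cap\{|k|\le R\}$.

**The term $J_1$.** By (B.7), a point of $\mathcal C\triangle\mathcal C'$ with $|k|\le R/2$ satisfies
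$$
|F_\Lambda(k^1)-\alpha|\le C(L+|k|)^3/(nr)=o(1).
$$
Under $Q_{K,\Lambda}$, the variable $F_\Lambda(k^1)$ is uniform. By the conditional fourth moment in (B.2), the points of this kind with $\varrho\le L+|k|<2\varrho$ have mass at most $C\varrho^3(nr)^{-1}(L/\varrho)^4$. Summing over dyadic $\varrho$ gives
$$
n\,\Pi^0\big((\mathcal C\triangle\mathcal C')\cap\{t\le|k|\le R/2\}\big)\le\frac{CL^4}{r(L+t)} .
\tag{B.8}
$$
In particular, $n|J_1|\le CL^3/r$.

On a fixed ball, substitute $k^1=q+\tau/n$. Since $\rho_\Lambda\ge c/L$ near $q$, only a bounded range of $\tau$ contributes. The difference of the indicators of $\mathcal C'$ and $\mathcal C$ converges almost everywhere to
$$
1\{\rho_*(q_*)\tau+\varepsilon_*(k)\le0\}-1\{\tau\le0\}.
$$
Dominated convergence and (B.8) show that $nJ_1\to-E_{Q_*}[\varepsilon_*(k)\mid k^1=q_*]$ almost surely.

**The term $J_2$.** By (B.4), $nJ_2=\mathrm{Cov}_{\Lambda^0}(B^0,1_{\mathcal C})+o(1)$, uniformly on $G$. This converges almost surely and is bounded by $CL^2$.

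**The term $J_3$.** Put $I_{\Lambda'}=1\{F_{\Lambda'}(h^1)\le\alpha\}-\alpha$ and
$$
v(K,\Lambda')=-E_{\Lambda'}[hI_{\Lambda'}].
$$
This is the covariance in (3) for $\xi=d\gamma^1$. The quantile is $C^1$ in $\Lambda'$ by the implicit function theorem. Differentiation gives
$$
\partial_{\Lambda'}v(K,\Lambda')=-\mathrm{Cov}_{\Lambda'}\big((h-\bar h)I_{\Lambda'},h\big),\qquad \bar h=E_{\Lambda'}[h\mid F_{\Lambda'}(h^1)=\alpha].
$$
Indeed, subtracting a constant from $h$ does not change $v$, and the constant $\bar h$ cancels the derivative through the quantile. By Section B.1, this derivative is bounded by $CL^2$ and converges when $\Lambda'\to\lambda_*$.

Let $\delta=\Lambda^0-\Lambda$. For some $\Lambda'$ between $\Lambda$ and $\Lambda^0$, Taylor's theorem gives
$$
J_3=-\delta\cdot v(K,\Lambda)+\tfrac12\mathrm{Cov}_{\Lambda'}\big(\{\delta\cdot(h-E_{\Lambda'}h)\}^2,1_{\mathcal C}\big).
$$
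By (4),
$$
n\delta=\sum_i\Delta(Z_i)-\chi\log\pi-\mathcal P(W),\qquad \Delta=\partial_vl^0(\cdot\,;0)-\chi l,\qquad E\Delta=0.
$$
Therefore $nJ_3+\sum_i\Delta(Z_i)\cdot v(K,\lambda)$ converges almost surely and is bounded by $CL^2(1+|W|)^4$.

In view of (B.3) and (B.5), it remains to prove that
$$
E\Big[1_G\sum_i\Delta(Z_i)\cdot v(K,\lambda)\Big]\quad\text{converges.}
\tag{B.9}
$$

**The linear term.** Let $\hat v=v(K,\lambda)$ if $S\le R^{1/2}$, and $\hat v=0$ otherwise. By Hölder's inequality, replacing $1_Gv(K,\lambda)$ by $\hat v$ changes (B.9) by $O(n^{1/2}P(G^c)^{1/2})=o(1)$.

Let a superscript $-$ indicate that $Z_1$ is omitted. Then $\hat v^-$ is independent of $Z_1$, and $\hat v=\hat v^-$ when $Z_1$ is outside the collar. Write $z_{x,s}=(x,b(x,\gamma)+s/n)$. Since $E\Delta=0$, exchangeability gives
$$
E\Big[\sum_i\Delta(Z_i)\cdot\hat v\Big]=\int\!\!\int_0^{n(1-b)}\Delta(z_{x,s})\cdot E[\hat v-\hat v^-\mid Z_1=z_{x,s}]\,e^{l(z_{x,s};\omega)}\,ds\,\mu(dx).
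\tag{B.10}
$$
We have $S\le S^-$ and $r\ge\min(1,s_1^-)$. Thus the conditional moments of $L1\{S\le R^{1/2}\}$, and hence those of $\hat v$, are bounded uniformly in $(x,s)$. The integrand converges for each $(x,s)$, by Section B.1 with one additional constraint.

For domination, note that the values of $v$ for two measures $Q$ and $Q'$ differ by at most
$$
C\Big\{\int|h|^2d(Q+Q')\Big\}^{1/2}\|Q-Q'\|_{TV}^{1/2}.
$$
This follows from the Cauchy–Schwarz inequality, since the slab between the two quantiles has $Q$-mass at most $\|Q-Q'\|_{TV}$.

For a small $c_1>0$, the event $\{S^-\le R^{1/2},\,L^-\le c_1s\}$ fails with probability at most $Ce^{-cs}+Ce^{-cR^{1/2}}$. The constraint of $Z_1$ removes only points with $|h|\ge s/C$. On this event, their mass is at most $Ce^{-cs}$ by (B.1). Hence
$$
E[\,|\hat v-\hat v^-|\mid Z_1=z_{x,s}]\le Ce^{-cs}+Ce^{-cR^{1/2}} .
$$
The last term has a negligible integral over $s\le2n$. Since $\Delta$ and $e^l$ are bounded on the collar, (B.10) converges by dominated convergence. This proves (B.9) and $(*)$.

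### B.5 Identification of the coefficient

Fix $\alpha$, and put $I(\omega,Z)=1\{\psi(\gamma)\le\psi_{n,\alpha}\}-\alpha$. When the posterior is proper, $\int I(\omega',Z)\,\Pi_n(d\omega')=0$.

Let $\phi$ be smooth, with compact support in a small neighborhood on which $\psi=\gamma^1$. Let $N'$ be a compact neighborhood of its support in the same chart. The measure
$$
\pi(\omega)\,d\omega\;P^n_\omega(dz)\;\Pi_n(d\omega'\mid z)
$$
is symmetric in $\omega$ and $\omega'$. By (A3), restricting $\omega'$ to $N'$ changes the integral of $\phi(\omega)I(\omega,z)$ by $O(n^{-4})$. Interchanging $\omega$ and $\omega'$ gives
$$
\int\phi(\omega)\,E_\omega I(\omega,Z)\,\pi\,d\omega=\int_{N'}E_\omega\Big[\int\phi(\omega')I(\omega',Z)\,\Pi_n(d\omega')\Big]\pi\,d\omega+O(n^{-4}).
\tag{B.11}
$$

We evaluate the expectation on the right along a sequence $\omega\to\omega_*$ in $N'$. The inner integral is bounded. We may therefore restrict it to $G\cap\{\Pi_n(\mathcal B)\ge1-n^{-2}\}$, at a cost of $O(n^{-4/3})$. On $\mathcal B$, the function $I(\omega',Z)$ depends on $\omega'$ only through $h^1$. Since it has posterior mean zero, (A.2) gives
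$$
n\int\phi I\,d\Pi_n=\chi_a\phi(\omega)\int_{\mathcal B}h^aI\,d\Pi_n+O(n^{-1/4}).
$$
By (B.6) with $k=0$, the posterior of $h$ is within $O(n^{-1/3}R^{3/2})$ of $Q_{K,\Lambda}$ in total variation. Hence, uniformly on this event,
$$
\int_{\mathcal B}hI\,d\Pi_n=-v(K,\Lambda)+o(1)=-v(K,\lambda)+o(1).
$$
By Section B.1, $v(K,\lambda)1_G$ converges almost surely and is uniformly integrable. Its limit has mean $v_\alpha(\omega_*,d\psi)$.

Thus $n$ times the expectation on the right of (B.11) converges to $-V_\alpha\phi(\omega_*)$. This holds along every convergent sequence. The convergence is therefore uniform on $N'$, and $V_\alpha$ is continuous. Multiplying (B.11) by $n$ and passing to the limit gives
$$
\int\phi\,D(\cdot,\alpha)\,\pi\,d\omega=-\int(V_\alpha\phi)\,\pi\,d\omega .
$$
A partition of unity extends this identity to all $\phi\in C_c^\infty(\Omega)$. Hence $D(\cdot,\alpha)=\operatorname{div}_\pi V_\alpha$, which proves Theorem 2. ∎

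## References

Amari, S. (1984). Finsler geometry of non-regular statistical models (in Japanese). *RIMS Kôkyûroku*, 538, 81–95.

Berger, J. O., Bernardo, J. M., and Sun, D. (2009). The formal definition of reference priors. *Annals of Statistics*, 37, 905–938.

Bickel, P. J., and Ghosh, J. K. (1990). A decomposition for the likelihood ratio statistic and the Bartlett correction: a Bayesian argument. *Annals of Statistics*, 18, 1070–1090.

Chernozhukov, V., and Hong, H. (2004). Likelihood estimation and inference in a class of nonregular econometric models. *Econometrica*, 72, 1445–1480.

Datta, G. S., and Mukerjee, R. (2004). *Probability Matching Priors: Higher Order Asymptotics*. Springer.

Eaton, M. L. (1992). A statistical diptych: admissible inferences, recurrence of symmetric Markov chains. *Annals of Statistics*, 20, 1147–1179.

Ghosal, S. (1999). Probability matching priors for non-regular cases. *Biometrika*, 86, 956–964.

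Hashimoto, S. (2019). Moment matching priors for non-regular models. *Journal of Statistical Planning and Inference*, 203, 169–177.

Hirano, K., and Porter, J. R. (2003). Asymptotic efficiency in parametric structural models with parameter-dependent support. *Econometrica*, 71, 1307–1338.

Koshevoy, G., and Mosler, K. (1997). Zonoid trimming for multivariate distributions. *Annals of Statistics*, 25, 1998–2017.

Le Cam, L. (1986). *Asymptotic Methods in Statistical Decision Theory*. Springer.

Martin, R., and Lin, Y. (2016). Exact prior-free probabilistic inference in a class of non-regular models. arXiv:1608.06791.

Peers, H. W. (1965). On confidence points and Bayesian probability points in the case of several parameters. *Journal of the Royal Statistical Society B*, 27, 9–16.

Pitman, E. J. G. (1939). The estimation of the location and scale parameters of a continuous population of any given form. *Biometrika*, 30, 391–421.

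Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum*, 34, 335–343.

Schwartz, L. (1965). On Bayes procedures. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 4, 10–26.

Shemyakin, A. (2014). Hellinger distance and non-informative priors. *Bayesian Analysis*, 9, 923–938.

Shimizu, Y., and Otsu, T. (2024). Optimal testing in a class of nonregular models. arXiv:2403.16413.

Smith, R. L. (1994). Nonregular regression. *Biometrika*, 81, 173–183.

Sweeting, T. J. (2008). On predictive probability matching priors. arXiv:0805.3073.

Welch, B. L., and Peers, H. W. (1963). On formulae for confidence points based on integrals of weighted likelihoods. *Journal of the Royal Statistical Society B*, 25, 318–329.

Yoshioka, M., and Tanaka, F. (2025). The differential structure shared by probability and moment matching priors on non-regular statistical models via the Lie derivative. arXiv:2504.21363.
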